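\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Short Proof of the Small-Gain Theorem for Safety Verification with Signed Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the small-gain theorem of Lyu, Xu and Hong for input-to-state safety (ISSf) of two interconnected systems, with the gains acting on the signed values of the barrier functions. If the loop gain is at least the identity on the negative axis, an explicit formula yields a continuous ISSf-barrier function in the Dini sense, and no gain has to be smoothed. Under the strict inequality, an area integral yields a continuously differentiable one. The original preprint applies the gains to absolute values. That version is shown to hold for a vacuous reason and, in general, for no other.
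\end{abstract}

\section{Introduction}

A barrier function certifies safety through an inequality on its derivative \cite{xu2015}. Input-to-state safety (ISSf) \cite{kolathaya} extends such certificates to systems with disturbances, by letting the invariant set grow with the size of the input. Lyu, Xu and Hong \cite[Theorem 2]{lyu} showed how to combine the ISSf-barrier functions $h_1,h_2$ of two subsystems when their gains $\phi_1,\phi_2$ satisfy a small-gain condition.

Their proof adapts the method of Jiang, Mareels and Wang \cite{jmw}. Two approximation lemmas produce a function $\phi$ between $\phi_1^{-1}$ and $\phi_2$ with a continuous positive derivative away from zero. The function $\min\{\phi(h_1),h_2\}$ is then differentiated in three cases, the resulting rate is smoothed, and a comparison principle is applied. Regular intermediate functions of this kind are standard in the Lyapunov theory; see \cite{drw} and the recent survey \cite{survey}. Trajectory-based methods have since been developed for constraints of high relative degree \cite{lyu2} and for networks \cite{wlj}. They rest on comparison estimates and, in \cite{wlj}, on an induction over time instants. They cover more general systems, but their conclusions are estimates on solutions rather than a composite barrier function. That only the negative axis matters in the small-gain condition is known; see \cite{wlj} and the earlier work discussed there.

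The objective of this paper is to obtain the composite barrier function without these tools. The derivative of $\phi$ serves to ensure that $\phi(h_1)$ increases at a definite rate when $h_1$ does. Now $h_1+\phi(h_1)$ has this property for \emph{every} increasing $\phi$. We may therefore take $\phi=\phi_2$ itself and use
\begin{equation}\label{eq:h}
 h=\min\{h_1+\phi_2(h_1),\;h_2+\phi_2^{-1}(h_2)\}.
\end{equation}
Its gain and rate are explicit, and checking them takes a few lines. Like the function in \cite{lyu}, it is nonsmooth in general. Since the definitions in \cite{lyu} ask for continuous differentiability, we also construct a barrier function with this property under the strict small-gain condition.

One hypothesis has to be corrected. In the preprint \cite{lyu}, each $h_i$ is compared with $-\phi_i(|h_j|)$. We compare it with $\phi_i(h_j)$, which is the form recorded in \cite[Remark 4]{wlj}; signed couplings are also used in \cite{lyu2}. This asks more of a subsystem when the other one is safe. Proposition~\ref{prop:abs} proves the statement as printed and shows why the change is needed: with absolute values, the whole state space can be the only nonempty safety set determined by $h_1$ and $h_2$. All comments on \cite{lyu} refer to its arXiv version.

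The use of a minimum comes from \cite{jmw,lyu} (see also \cite{glotfelter}), and the first-crossing argument is that of \cite[Lemma 2.14]{sw} and \cite[Theorem 1]{lyu}. Formula \eqref{eq:h} parametrizes the graph of $\phi_2$ by the sum of its coordinates, a device due to Minty \cite{minty}. Our contribution is to use it in place of smoothing.

\textbf{Notations and Terminologies.} We write $|\cdot|$ for the Euclidean norm, $\Id$ for the identity, $r^\pm=\max\{\pm r,0\}$, and $\|u\|=\sup_{t\ge0}|u(t)|$. A continuous, strictly increasing function vanishing at zero is of class $\K$ if its domain is $\R_{\ge0}$, and of extended class $\K$ if its domain is $\R$. The subscript $\infty$ is added when it maps its domain onto itself. For two subsystems, $j$ always denotes $3-i$.

\section{Preliminaries}

Let $f:\R^n\times\R^m\to\R^n$ be locally Lipschitz, and let
\begin{equation}\label{eq:sys}
 \dot x=f(x,u)
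\end{equation}
be driven by bounded measurable inputs. For a continuous $h:\R^n\to\R$ and $\gamma$ of class $\K$, put
\begin{equation}\label{eq:set}
 \setS_{\gamma(\|u\|)}=\{x\in\R^n:h(x)+\gamma(\|u\|)\ge0\}.
\end{equation}

\begin{definition}[Input-to-State Safety]
The set \eqref{eq:set} is forward robustly invariant if, for every input $u$, each solution starting in it stays there throughout its interval of existence. If moreover $\gamma$ is of class $\K_\infty$, system \eqref{eq:sys} is called ISSf on this set.
\end{definition}

As in \cite{lyu2}, all inputs are considered and forward completeness is neither assumed nor asserted.

\begin{definition}[Dini Derivative]
Let $\xi$ be the solution of \eqref{eq:sys} with $\xi(0)=x$ and constant input $u\in\R^m$. We set
\[
 D_+h(x,u)=\liminf_{t\to0^+}\frac{h(\xi(t))-h(x)}{t}.
\]
\end{definition}

\section{ISSf-Barrier Function}

This section gives a test for a minimum of finitely many functions to be a barrier function.

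\begin{definition}[ISSf-Barrier Function]
A continuous $h:\R^n\to\R$ is an ISSf-barrier function for \eqref{eq:sys}, with gain $\gamma$ of class $\K$ and rate $\alpha$ of extended class $\K$, if for all $x\in\R^n$ and $u\in\R^m$,
\begin{equation}\label{eq:bf}
 h(x)\le-\gamma(|u|)\;\Rightarrow\;D_+h(x,u)\ge-\alpha(h(x)).
\end{equation}
\end{definition}

For continuously differentiable $h$ we have $D_+h(x,u)=\nabla h(x)f(x,u)$, and this is \cite[Definition 4]{lyu}.

\begin{theorem}\label{thm:min}
Let $h=\min_{1\le i\le k}\rho_i\circ g_i$, where $g_i:\R^n\to\R$ is continuously differentiable, $\rho_i:\R\to\R$ is continuous, and $\rho_i-\Id$ is nondecreasing. Call $i$ \emph{active} at $x$ if $\rho_i(g_i(x))=h(x)$. Suppose that $\gamma$ is of class $\K$, $\alpha$ is of extended class $\K$, and
\begin{equation}\label{eq:active}
 h(x)\le-\gamma(|u|)\;\Rightarrow\;\nabla g_i(x)f(x,u)\ge-\alpha(h(x))
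\end{equation}
whenever $i$ is active at $x$. Then

(i) $\setS_{\gamma(\|u\|)}$ is forward robustly invariant;

(ii) $h$ is an ISSf-barrier function with gain $\gamma$ and rate $\alpha$.
\end{theorem}

\noindent\textbf{Proof.}
(i) If a solution leaves the set, then $h(x(t))$ reaches some level $c<-\gamma(\|u\|)$ at a first time $\tau>0$. Let $i$ be active at $x(\tau)$. By \eqref{eq:active},
\[
 \nabla g_i(x(\tau))f(x(\tau),\mu)\ge-\alpha(c)>0
 \quad\text{for all }|\mu|\le\|u\|.
\]
As $\mu$ ranges over a compact ball, the left side stays positive for all these $\mu$ at all times near $\tau$. So $g_i(x(t))$ is strictly increasing there, and $h(x(t))\le\rho_i(g_i(x(t)))<c$ just before $\tau$. This is impossible, since $h(x(t))>c$ on $[0,\tau)$.

(ii) Let $h(x)\le-\gamma(|u|)$. If $h(x)=0$, then $u=0$, and (i) gives $D_+h(x,0)\ge0$. Let $h(x)<0$, and let $I$ be the set of indices active at $x$. For small $t>0$, only indices in $I$ can be active at $\xi(t)$, and \eqref{eq:active} gives $g_i(\xi(t))>g_i(x)$ for $i\in I$. Since $\rho_i-\Id$ is nondecreasing,
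\begin{align*}
 h(\xi(t))-h(x)
 &=\min_{i\in I}\big[\rho_i(g_i(\xi(t)))-\rho_i(g_i(x))\big]\\
 &\ge\min_{i\in I}\big[g_i(\xi(t))-g_i(x)\big].
\end{align*}
Divide by $t$, let $t\to0^+$, and apply \eqref{eq:active}.
\hfill$\Box$

\section{Small-Gain Theorem for Safety Verification}

We now take \eqref{eq:sys} to be the interconnection
\begin{equation}\label{eq:inter}
 \dot x_1=f_1(x_1,x_2,u_1),\qquad \dot x_2=f_2(x_1,x_2,u_2),
\end{equation}
with $x=(x_1,x_2)$, $u=(u_1,u_2)$ and locally Lipschitz $f_i$. Let $h_i=h_i(x_i)$ be continuously differentiable real functions.

\begin{theorem}\label{thm:sg}
For $i=1,2$, let $\alpha_i$ be of extended class $\K$, $\phi_i$ of extended class $\K_\infty$ and $\gamma_i$ of class $\K$. Suppose that for all $x$ and $u$,
\begin{equation}\label{eq:signed}
 h_i\le\min\{\phi_i(h_j),-\gamma_i(|u_i|)\}
 \;\Rightarrow\;\nabla h_i\,f_i\ge-\alpha_i(h_i),
\end{equation}
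and that
\begin{equation}\label{eq:sg}
 \phi_1\circ\phi_2(r)\ge r,\qquad\forall r<0.
\end{equation}

(i) Put $\rho_1=\Id+\phi_2$ and $\rho_2=\Id+\phi_2^{-1}$. Then $h=\min\{\rho_1(h_1),\rho_2(h_2)\}$ is an ISSf-barrier function with
\begin{align*}
 \gamma(r)&=\max\{r,\,-\rho_1(-\gamma_1(r)),\,-\rho_2(-\gamma_2(r))\},\\
 \alpha(r)&=\max\{\alpha_1\circ\rho_1^{-1}(r),\,\alpha_2\circ\rho_2^{-1}(r)\},
\end{align*}
and \eqref{eq:inter} is ISSf on $\setS_{\gamma(\|u\|)}$.

(ii) If \eqref{eq:sg} is strict for all $r<0$, there is also a continuously differentiable ISSf-barrier function $h=H(h_1,h_2)$, with a gain $\gamma$ of class $\K_\infty$, such that \eqref{eq:inter} is ISSf on $\setS_{\gamma(\|u\|)}$. Here $H$ and $\gamma$ depend only on the $\alpha_i$, $\phi_i$ and $\gamma_i$.

In both cases, $h\ge0$ exactly where $h_1\ge0$ and $h_2\ge0$, and $h\to-\infty$ as $\min\{h_1,h_2\}\to-\infty$.
\end{theorem}

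\begin{remark}
The small-gain condition of \cite{lyu} is
\begin{equation}\label{eq:sg2}
 |\phi_1\circ\phi_2(r)|<|r|,\qquad\forall r\ne0,
\end{equation}
so both parts apply under it. Part (i) replaces the whole construction of \cite{lyu}. Part (ii) adds the differentiability which that construction does not provide.
\end{remark}

\noindent\textbf{Proof of Theorem \ref{thm:sg}.}
In part (i), $\gamma$ is of class $\K_\infty$, $\alpha$ is of extended class $\K$, and the last assertion holds because each $\rho_i$ is of extended class $\K_\infty$. Since $\rho_1=\rho_2\circ\phi_2$,
\begin{equation}\label{eq:levels}
 h=\rho_2\big(\min\{\phi_2(h_1),h_2\}\big).
\end{equation}
Let $h\le-\gamma(|u|)$ and let $i$ be active. Then $\rho_i(h_i)\le\rho_i(-\gamma_i(|u|))$, so $h_i\le-\gamma_i(|u_i|)\le0$. If $i=2$, then $h_2\le\phi_2(h_1)$ by \eqref{eq:levels}. If $i=1$, then $\phi_2(h_1)\le h_2$, and \eqref{eq:sg} gives $h_1\le\phi_1(\phi_2(h_1))\le\phi_1(h_2)$. Either way \eqref{eq:signed} applies:
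\[
 \nabla h_i\,f_i\ge-\alpha_i(h_i)=-\alpha_i(\rho_i^{-1}(h))\ge-\alpha(h).
\]
This is \eqref{eq:active} with $g_i=h_i$, and Theorem~\ref{thm:min} proves (i). Part (ii) is proved in the Appendix.
\hfill$\Box$

\begin{remark}
Under \eqref{eq:signed}, the particular invariant set proposed in \cite{lyu} is recovered as well. Let $\phi$ be of extended class $\K_\infty$ with $\phi_1^{-1}\le\phi\le\phi_2$ on the negative axis. Then \eqref{eq:signed} and \eqref{eq:sg} remain true with $\phi$ in place of $\phi_2$; define $\rho_i$ accordingly. The invariance proof works for every class $\K$ function $\gamma\ge\max_i\{-\rho_i(-\gamma_i)\}$. Taking $\gamma=-\rho_2(\phi(-\gamma_1)-\gamma_2)$ and using \eqref{eq:levels}, we find that
\[
 \big\{x:\min\{\phi(h_1),h_2\}\ge\phi(-\gamma_1(\|u\|))-\gamma_2(\|u\|)\big\}
\]
is forward robustly invariant.
\end{remark}

We turn to the hypothesis as printed in \cite{lyu}, namely
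\begin{equation}\label{eq:abs}
\begin{split}
 &h_i\le-\max\{\phi_i(|h_j|),\gamma_i(|u_i|)\}\\
 &\qquad\Rightarrow\;\nabla h_i\,f_i\ge-\alpha_i(h_i).
\end{split}
\end{equation}
It involves $\phi_i$ only on $\R_{\ge0}$, so we may take $\phi_i$ odd, which preserves \eqref{eq:sg2}. Then \eqref{eq:abs} and \eqref{eq:signed} coincide where $h_1,h_2\le0$, and the three cases in \cite{lyu} are examined only in that region. But \eqref{eq:abs} says nothing where $h_i=0<h_j$, and solutions can leave the safety set there. For instance, \cite[Example 1]{lyu} has $\dot x_1=-0.36\pi$ at $x=(0,3\pi/2)$ with $u=0$, so its set $\{\min\{x_1,x_2\}\ge0\}$ is not invariant. The next result settles the printed statement.

\begin{proposition}\label{prop:abs}
(i) Under \eqref{eq:sg2} and \eqref{eq:abs}, there are a continuously differentiable ISSf-barrier function $h=H(h_1,h_2)$ and a gain $\gamma$ of class $\K_\infty$ such that \eqref{eq:inter} is ISSf on $\setS_{\gamma(\|u\|)}$. One can take $\setS_{\gamma(\|u\|)}=\R^n$.

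(ii) There is a system satisfying \eqref{eq:sg2} and \eqref{eq:abs} for which every nonempty forward invariant set $\{x:H(h_1,h_2)\ge c\}$, with $H$ continuous and $c\in\R$, equals $\R^n$.
\end{proposition}

\noindent\textbf{Proof.}
For (i), take $h=1+h_1^2+h_2^2$ and $\gamma=\Id+\gamma_1+\gamma_2$. The premise of \eqref{eq:bf} never holds, and the set \eqref{eq:set} is $\R^n$. Part (ii) is proved in the Appendix.
\hfill$\Box$
\vskip5pt

We close the section with an instance of Theorem~\ref{thm:sg}.

\begin{example}
Let $h_i=x_i\in\R$ and
\[
 \dot x_1=-3x_1^3+x_2+u_1,\qquad \dot x_2=-3x_2+x_1^3+u_2.
\]
Condition \eqref{eq:signed} holds in the form
\begin{align*}
 x_1\le\min\{x_2^{1/3},-|u_1|^{1/3}\}&\;\Rightarrow\;\dot x_1\ge-x_1^3,\\
 x_2\le\min\{x_1^3,-|u_2|\}&\;\Rightarrow\;\dot x_2\ge-x_2.
\end{align*}
For these gains $\phi_1\circ\phi_2=\Id$, so no function lies strictly between $\phi_1^{-1}$ and $\phi_2$. Theorem~\ref{thm:sg}(i) still gives the barrier function $\min\{x_1+x_1^3,\,x_2+x_2^{1/3}\}$ with gain $r+r^{1/3}$. The system is thus ISSf on $\{x:x_1\ge-\|u\|^{1/3},\ x_2\ge-\|u\|\}$.
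\end{example}

\section{Conclusion}

For two subsystems with signed gains, the small-gain theorem for safety follows from a first-crossing argument and the fact that $\Id+\phi$ does not shrink increments when $\phi$ is increasing. The resulting barrier function is explicit and continuous. Under the strict small-gain condition, a continuously differentiable one exists as well.

\section*{Appendix}

\subsection{Proof of Theorem \ref{thm:sg}(ii)}

We measure the violation of safety by a weighted area between the two gain curves, in the manner of the area proof of Young's inequality. Reverse the signs by putting $v_i=-h_i$, $\chi_i(r)=-\phi_i(-r)$ and $\beta_i(r)=-\alpha_i(-r)$. The hypotheses become $\chi_j<\chi_i^{-1}$ on $(0,\infty)$ and
\begin{equation}\label{eq:flip}
 v_i\ge\max\{\chi_i(v_j),\gamma_i(|u_i|)\}
 \;\Rightarrow\;\nabla h_i\,f_i\ge\beta_i(v_i).
\end{equation}

\emph{The function.} Let
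\begin{align*}
 \Omega&=\{s\in\R_{\ge0}^2:s_1\ge\chi_1(s_2),\ s_2\ge\chi_2(s_1)\},\\
 L(s)&=\textstyle\sum_{i}\beta_i(s_i)\big(\chi_i^{-1}(s_i)-s_j\big).
\end{align*}
The section of $\Omega$ at $s_i=r>0$ is the nondegenerate interval $[\chi_j(r),\chi_i^{-1}(r)]$. On $\Omega\setminus\{0\}$ we have $L>0$, since both coordinates are positive and the two defining inequalities cannot both be equalities. So for each integer $k\ge1$, the compact set $\Omega\cap\{k\le|s|\le k+1\}$ has positive area, and $L$ has a positive minimum on it. Choose a continuous nondecreasing $w:\R_{\ge0}\to(0,\infty)$ with $w(k)$ at least the reciprocals of these two numbers. Then $\int_\Omega w(|s|)\dd s=\infty$, and
\begin{equation}\label{eq:w}
 w(|s|)L(s)\ge1\quad\text{for }s\in\Omega,\ |s|\ge1.
\end{equation}
For $v\in\R^2$, let $Q(v)=v+\R_{\ge0}^2$, and define
\[
 V(v)=\int_{\Omega\setminus Q(v)}w(|s|)\dd s,\qquad h=-V(-h_1,-h_2).
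\]
The domain of integration is bounded. The function $V$ is nondecreasing in each variable, vanishes exactly when $v_1,v_2\le0$, and tends to infinity with $\max\{v_1,v_2\}$. This gives the last assertion of the theorem.

\emph{Its gradient.} Put $\hat v_i=\max\{v_i,\chi_i(v_j),0\}$. Then $\hat v\in\Omega$ by the small-gain condition, and $\Omega\cap Q(v)=\Omega\cap Q(\hat v)$, so $V(v)=V(\hat v)$. Consider the section $\Omega\cap\{s_i=v_i,\ s_j\ge v_j\}$. If $\hat v_i=v_i$, it is the segment $\hat v_j\le s_j\le\chi_i^{-1}(\hat v_i)$. If $\hat v_i>v_i$, it is empty, and $\hat v_j\le\chi_i^{-1}(\hat v_i)=v_j^+\le\hat v_j$. In both cases its weighted length is
\begin{equation}\label{eq:grad}
 P_i(v)=\int_{\hat v_j}^{\chi_i^{-1}(\hat v_i)}w\Big(\sqrt{\hat v_i^2+t^2}\Big)\dd t\ge0.
\end{equation}
By Fubini's theorem, increments of $V$ in $v_i$ are integrals of $P_i$. Since $P_i$ is continuous, $V$ is continuously differentiable and $\partial_iV=P_i$.

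\emph{The gain.} Let $\kappa=\sum_i(\gamma_i+\chi_i^{-1}\circ\gamma_i)$ and $\gamma(r)=r+V(\kappa(r),\kappa(r))$, which is of class $\K_\infty$. Suppose that $V(v)\ge\gamma(|u|)$. If $P_i(v)>0$, then $v_i=\hat v_i\ge\max\{\chi_i(v_j),0\}$. Moreover $v_i\ge\gamma_i(|u|)$, for otherwise $u\ne0$ and $v_1,v_2\le\kappa(|u|)$, whence $V(v)<\gamma(|u|)$. Thus \eqref{eq:flip} applies to every $i$ with $P_i(v)>0$. By \eqref{eq:grad} and the monotonicity of $w$,
\begin{equation}\label{eq:decay}
 \nabla h\,f\ge\sum_iP_i(v)\beta_i(\hat v_i)\ge w(|\hat v|)L(\hat v)\ge0.
\end{equation}

\emph{The rate.} For $c>0$, let
\[
 \ell(c)=\inf\{w(|s|)L(s):s\in\Omega,\ V(s)\ge c\}.
\]
This is finite and nondecreasing in $c$. It is positive by \eqref{eq:w}, because the admissible $s$ with $|s|\le1$ form a compact set that omits the origin. Let $\alpha$ be the odd function with $\alpha(r)=\int_0^re^{-c}\ell(c)\dd c$ for $r\ge0$. It is of extended class $\K$, and $\alpha(r)\le\ell(r)$ for $r>0$. Since $V(\hat v)=V(v)=-h$, inequality \eqref{eq:decay} gives $\nabla h\,f\ge-\alpha(h)$ whenever $h\le-\gamma(|u|)$. Theorem~\ref{thm:min} with $k=1$ and $\rho_1=\Id$ completes the proof.
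\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:abs}(ii)}

Take $x_i=(y_i,z_i)\in\R^2$, $h_i=y_i$, and
\[
 \dot y_i=-y_i+z_i^+-z_i^-\,(2y_i+|y_j|)^+,\qquad \dot z_i=0.
\]
If $y_i\le-|y_j|/2$, then $\dot y_i\ge-y_i$. So \eqref{eq:sg2} and \eqref{eq:abs} hold with $\phi_i=\Id/2$ and $\alpha_i=\gamma_i=\Id$.

Suppose that the closed set $C=\{y\in\R^2:H(y)\ge c\}$ is nonempty and that $\{x:y\in C\}$ is forward invariant. Fix $\zeta\in\R^2$, take $z=\lambda\zeta$, and use $\lambda t$ as the time variable. As $\lambda\to\infty$, continuous dependence on parameters shows that $C$ is forward invariant under
\[
 y_i'=\zeta_i^+-\zeta_i^-\,(2y_i+|y_j|)^+.
\]
The choices $\zeta\in\R_{\ge0}^2$ give $C+\R_{\ge0}^2\subseteq C$, so $(4R,4R)\in C$ for all large $R$. With $\zeta=(-1,0)$, the solution from this point converges to $(-2R,4R)$. With $\zeta=(0,-1)$, the solution from there converges to $(-2R,-R)$. Hence $C$ contains $(-2R,-R)+\R_{\ge0}^2$ for all large $R$, and $C=\R^2$.
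\hfill$\Box$

\end{document}
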